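# Splitting of monotone operators into a continuous part and a subdifferential, and planar monotone operators with prescribed curl

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for variational inequalities often suppose that the multi-valued maximal monotone operator is the sum of a continuous mapping and the subdifferential of a convex function. We ask whether this is a restriction. In the plane it is not: every maximal monotone operator has such a splitting on the interior of its domain. The continuous part cannot always be chosen monotone, but it can after the gradient of a suitable convex $C^1$ function has been added to the operator. In every Hilbert space of dimension at least three the splitting may fail, even if all values of the operator are points or segments. The planar result follows from a classification. A maximal monotone operator in $\mathbb R^2$ whose range has a given convex body $W$ as its closure is determined by its Jacobian measure $\mu$ and by half its curl $\omega$. A pair $(\mu,\omega)$ occurs if and only if the mass of $\mu$ is the area of $W$ and $\omega^2dx\le\mu$.

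**Keywords:** variational inequalities, monotone operators, subdifferentials, Bregman regularization, Monge–Ampère equation, prescribed curl

## 1. Introduction

Let $X$ be a real Hilbert space, identified with its dual. For a closed convex set $K\subset X$ and a maximal monotone operator $\mathcal Q:X\to2^X$, consider the problem

$$(P)\qquad\text{find } x^*\in K,\ q\in\mathcal Q(x^*)\ \text{ with }\ \langle q,x-x^*\rangle\ge0\quad\forall x\in K.$$

Kaplan and Tichatschke (2002) solve $(P)$ by a proximal method. Its auxiliary problems are governed by approximations of $\mathcal Q+\chi_k\nabla h$, where $h$ is a regularizing functional of Bregman type. To make these approximations tractable (Remark 4 and the Appendix of that paper), they work with operators of the form

$$\mathcal Q=\widehat{\mathcal Q}+\partial f,\tag{1}$$

where $\widehat{\mathcal Q}$ is continuous and monotone and $f$ is convex. Thus a convex function accounts for all discontinuities of $\mathcal Q$.

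Their Remark A.1 suggests that this might be the general situation. It records Rockafellar's observation that a maximal monotone operator which is positively homogeneous of degree zero is a subdifferential. In finite dimensions, the limit of $d\mapsto\mathcal Q(x+td)$ as $t\downarrow0$ is such an operator at every interior point $x$ of the domain. So each single discontinuity of $\mathcal Q$ looks like that of a subdifferential. We study the following question.

*Does one convex function account for all these discontinuities at once? That is, does (1) always hold with a continuous $\widehat{\mathcal Q}$, and can a proximal term make $\widehat{\mathcal Q}$ monotone?*

On the line every maximal monotone operator is a subdifferential. In higher dimensions the answer is as follows.

- For $X=\mathbb R^2$, on the interior of $D(\mathcal Q)$, the splitting (1) always exists with $\widehat{\mathcal Q}$ continuous. For a suitable convex $C^1$ function $c$, the operator $\mathcal Q+\nabla c$ has the form (1) with $\widehat{\mathcal Q}$ continuous and monotone (Theorem 3). The term $\nabla c$ cannot be omitted (Example A.1).
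- For $\dim X\ge3$, some everywhere defined operator has no splitting (1) with continuous $\widehat{\mathcal Q}$, although each of its values is a point or a segment (Theorem 4).

The planar case amounts to finding a continuous monotone mapping with a given curl. We obtain it from a description of all planar maximal monotone operators whose range is bounded and has interior points. Put

$$\omega_{\mathcal Q}=\tfrac12(\partial_1\mathcal Q_2-\partial_2\mathcal Q_1),\qquad \mu_{\mathcal Q}(E)=|\mathcal Q(E)|,$$

where the derivatives are distributional and $|\cdot|$ denotes area. Let $W\subset\mathbb R^2$ be a convex body. Theorem 1 states that $\mathcal Q\mapsto(\mu_{\mathcal Q},\omega_{\mathcal Q})$ is a bijection from the maximal monotone operators with $\overline{R(\mathcal Q)}=W$ onto the pairs consisting of a Borel measure $\mu$ and a function $\omega\in L^2(\mathbb R^2)$ such that

$$\mu(\mathbb R^2)=|W|,\qquad \omega^2\,dx\le\mu.\tag{2}$$

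No regularity of the data is needed, and equality in the second condition is allowed.

The closest earlier results known to us are these.

- For $\omega=0$, Theorem 1 is the classical existence and uniqueness theorem for the second boundary value problem of the Monge–Ampère equation. It goes back to Aleksandrov and Pogorelov and is contained in the transport theory of Brenier (1991) and McCann (1995). Smooth data with $\omega\ne0$ lead to equations $\det(D^2u+\sigma(x))=\psi$, whose non-degenerate Dirichlet problem was treated by Li (1990). The necessity of (2) follows readily from the theory of Alberti and Ambrosio (1999). Our contribution is sufficiency and uniqueness.
- Bourgain and Brezis (2003) showed that the planar divergence (or curl) equation with $L^2$ data has continuous solutions; see also De Pauw and Pfeffer (2008). Theorem 2 produces solutions of the curl equation that are also monotone, under a sharp condition on their range.
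- Asplund (1970) and Borwein and Wiersma (2007) split a monotone operator into a subdifferential and an irreducible monotone remainder, which need not be continuous. Corollary 1 gives an irreducible operator for every non-zero curl in $L^2(\mathbb R^2)$.
- Zajíček (1978) and Veselý (1986) describe the sets on which monotone operators and subdifferentials can be multi-valued. The splitting (1) requires in addition that the values themselves agree up to a continuous shift.

Section 2 collects the properties of $\mu_{\mathcal Q}$ and $\omega_{\mathcal Q}$. The classification is proved in Section 3. Section 4 treats the splitting and applies it to a class of operators in Hilbert spaces. The counterexamples are constructed in the Appendix.

## 2. Rotation and Jacobian measure of a monotone operator

We use the following notation. A convex body is a compact convex set $W$ with interior points; $s_W$ is its support function and $\mathcal N_W$ its normal cone operator. The subscript $\epsilon$ indicates convolution with a standard mollifier $\kappa_\epsilon$. For matrices, $A^s$ is the symmetric part of $A$, and $A:B=\sum A_{ij}B_{ij}$. With $J$ the rotation through $\pi/2$, each $2\times2$ matrix has the form $A=A^s+\omega J$, and

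$$\det A=\det A^s+\omega^2.\tag{3}$$

For positive semidefinite $2\times2$ matrices $S$,

$$2\sqrt{\det S}=\inf\{\sigma:S\ :\ \sigma=\sigma^s\ge0,\ \det\sigma=1\}.\tag{4}$$

In particular, $\sqrt{\det}$ is concave and non-decreasing on these matrices.

Let $\Omega\subset\mathbb R^n$ be open and convex. A *monotone field* is a function $q\in L^\infty_{loc}(\Omega;\mathbb R^n)$ with $(Dq)^s\ge0$ in the sense of distributions. We need three standard facts about a maximal monotone operator $\mathcal Q$ in $\mathbb R^n$; see Alberti and Ambrosio (1999) and Rockafellar and Wets (1998), Chapter 12.

**(F1)** The set $\overline{D(\mathcal Q)}$ is convex, and its interior lies in $D(\mathcal Q)$. On this interior $\mathcal Q$ is locally bounded and upper semicontinuous. Non-empty values at boundary points are unbounded. If $R(\mathcal Q)$ is bounded, then $D(\mathcal Q)=\mathbb R^n$. At almost every interior point $x$ the operator is single-valued and differentiable:
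$$v=\mathcal Q(x)+\nabla\mathcal Q(x)(x'-x)+o(|x'-x|)\quad\text{for } v\in\mathcal Q(x').$$

**(F2)** The monotone fields on $\Omega$ are exactly the functions $q$ that agree a.e. with a maximal monotone $\mathcal Q$ such that $\Omega\subset D(\mathcal Q)$. For $x\in\Omega$, the value $\mathcal Q(x)$ is the intersection, over $r>0$, of the closed convex hulls of the essential range of $q$ on $B_r(x)\cap\Omega$.

**(F3)** Two maximal monotone operators coincide if their domains have the same non-empty interior and they agree a.e. there (see also Nguyen and Khanh, 2019, Corollary 4.2).

By (F2), all cluster points of $q_\epsilon(x)$ as $\epsilon\to0$ lie in $\mathcal Q(x)$. If two monotone fields differ a.e. by a continuous mapping, then their operators differ by this mapping at every point of $\Omega$. Note also that $Dq_\epsilon(x)\to\nabla\mathcal Q(x)$ at each point of differentiability.

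Now let $n=2$. We call the distribution $\omega_{\mathcal Q}=\frac12(\partial_1q_2-\partial_2q_1)$ the *rotation* of $\mathcal Q$. If $R(\mathcal Q)$ is bounded, put
$$W_{\mathcal Q}=\overline{R(\mathcal Q)},\qquad Y=\mathcal Q^{-1}.$$
By (F1), $W_{\mathcal Q}$ is convex and $Y$ is single-valued a.e. on it. The *Jacobian measure* $\mu_{\mathcal Q}(E)=|\mathcal Q(E)|$ is the image under $Y$ of Lebesgue measure on $W_{\mathcal Q}$. Let $Z$ be the set of points $p\in\operatorname{int}W_{\mathcal Q}$ at which $Y$ is differentiable and $\det\nabla Y(p)=0$.

For gradients, the change of variables in the next lemma is due to McCann (1997).

**LEMMA 1** *Let $\mathcal Q$ be maximal monotone in $\mathbb R^2$ with bounded range. For each Borel function $\psi\ge0$,*

$$\int_{W_{\mathcal Q}\setminus Z}\psi(Y(p),p)\,dp=\int_{\mathbb R^2}\psi(x,\mathcal Q(x))\det\nabla\mathcal Q(x)\,dx.\tag{5}$$

*The absolutely continuous part of $\mu_{\mathcal Q}$ has density $\det\nabla\mathcal Q$. Its singular part is the image under $Y$ of Lebesgue measure on $Z$. Moreover, $\omega_{\mathcal Q}\in L^2(\mathbb R^2)$ and*

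$$\det\nabla\mathcal Q=\det(\nabla\mathcal Q)^s+\omega_{\mathcal Q}^2\quad\text{a.e.}\tag{6}$$

*In particular, $\omega_{\mathcal Q}^2dx\le\mu_{\mathcal Q}$.*

*Proof.* Let a maximal monotone $\mathcal T$ be differentiable at $x$ with invertible derivative, and put $p=\mathcal T(x)$. Then $x$ is isolated in the convex set $\mathcal T^{-1}(p)$, so $\mathcal T^{-1}(p)=\{x\}$. By (F1), $p$ is interior to $D(\mathcal T^{-1})$ and $\mathcal T^{-1}$ is upper semicontinuous there. Inverting the expansion of $\mathcal T$ shows that $\mathcal T^{-1}$ is differentiable at $p$ with invertible derivative.

Hence $\mathcal Q$ and $Y$ are mutually inverse bijections between the sets on which they have invertible derivatives. A set of points of differentiability is a countable union of sets on which the mapping is Lipschitz, so the area formula applies (Federer, 1969, 3.1.8 and 3.2.5). It gives (5) and $|Y(Z)|=0$, and with them the decomposition of $\mu_{\mathcal Q}$.

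The smooth monotone mapping $q_\epsilon$ has its values in $W_{\mathcal Q}$. Applying (3) and (5) to it, we get
$$\int(\omega_{\mathcal Q}*\kappa_\epsilon)^2\le\int\det Dq_\epsilon\le|W_{\mathcal Q}|.$$
Therefore $\omega_{\mathcal Q}\in L^2$. Passing to the limit a.e. in (3) for $Dq_\epsilon$ gives (6). ∎

The inverse problem is the following. Given a convex body $W$ and a pair $(\mu,\omega)$,

$$(M)\qquad\text{find a maximal monotone }\mathcal Q\text{ with }\ W_{\mathcal Q}=W,\quad\mu_{\mathcal Q}=\mu,\quad\omega_{\mathcal Q}=\omega.$$

By Lemma 1, condition (2) is necessary for its solvability.

## 3. Solvability of Problem (M)

Existence will follow by duality from the next inequality, in which the divergence is taken row by row. For symmetric fields and a disc $W$ it is the planar case of an inequality of Serre (2018). We need it for non-symmetric fields.

**LEMMA 2** *Let $W$ be a convex body, and let $\Sigma\in C_c^\infty(\mathbb R^2;\mathbb R^{2\times2})$ satisfy $\Sigma^s\ge0$. Then*

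$$2\Big(|W|\int\det\Sigma\Big)^{1/2}\le\int s_W(-\operatorname{div}\Sigma).\tag{7}$$

*Proof.* Put $F=-\operatorname{div}\Sigma$, and $e=F/|F|$ where $F\ne0$. We cancel the divergence of $\Sigma$ by attaching to each such point $x$ a ray in the direction $e(x)$. Define

$$k(y,x)=|F(x)|\int_0^\infty\kappa_\epsilon(y-x-te(x))\,dt,$$
$$\tau(y)=\int k(y,x)\,e(x)\otimes e(x)\,dx,\qquad G(y)=\int k(y,x)\,s_W(e(x))\,e(x)\,dx,$$

where $x$ ranges over $\{F\neq0\}$. These fields are smooth, and $\tau=\tau^s\ge0$. Since $\langle e(x),\nabla_yk(y,x)\rangle=|F(x)|\kappa_\epsilon(y-x)$, we have

$$\operatorname{div}\tau=F_\epsilon,\qquad\operatorname{div}G=s_W(F)*\kappa_\epsilon.$$

Thus $A=\Sigma_\epsilon+\tau$ is divergence-free. Consequently $A=\operatorname{cof}Dv=J\,Dv\,J^T$ for a smooth $v:\mathbb R^2\to\mathbb R^2$. The mapping $v$ is monotone because $A^s\ge0$. By (3) and (4), $\det Dv=\det A\ge\det\Sigma_\epsilon$.

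Choose $r_0$ such that $B_{r_0}(0)$ contains the $\epsilon$-neighbourhood of the support of $\Sigma$. Let $B=B_{2r_0}(0)$, with outer normal $\nu$. If $y\in\partial B$ and $k(y,x)>0$, then $y=x'+te(x)$ with $|x'|\le r_0$ and $t\ge r_0$. Hence $\langle e(x),\nu(y)\rangle\ge0$. The sublinearity of $s_W$ now gives $s_W(A\nu)=s_W(\tau\nu)\le\langle G,\nu\rangle$ on $\partial B$. Therefore

$$\int_{\partial B}s_W(A\nu)\le\int_B\operatorname{div}G=\int s_W(F).\tag{8}$$

Wulff's inequality states that $2(|W||E|)^{1/2}\le\int_{\partial E}s_W(\nu_E)$ for each smooth bounded planar domain $E$ (see Gardner, 2002). For $\delta>0$ the mapping $v+\delta\,\mathrm{id}$ is an orientation-preserving diffeomorphism. Taking for $E$ the image of $B$ under it, we obtain

$$2\Big(|W|\int_B\det(A+\delta I)\Big)^{1/2}\le\int_{\partial B}s_W(A\nu+\delta\nu).$$

Let $\delta\to0$, use $\det A\ge\det\Sigma_\epsilon$ and (8), and then let $\epsilon\to0$. ∎

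**LEMMA 3** *If (2) holds, then Problem (M) has a solution.*

*Proof.* Suppose first that $\mu=\rho\,dx$, and put $a=\sqrt{\rho-\omega^2}$. Let $\mathcal C$ be the convex cone of fields $\Sigma=\sigma+\phi J$ of class $C_c^\infty$ with $\sigma=\sigma^s\ge0$. Let $\mathcal W$ be the convex, weak* compact set of all $q\in L^\infty(\mathbb R^2;\mathbb R^2)$ with values in $W$. Define

$$\Lambda(\Sigma,q)=-\int\langle q,\operatorname{div}\Sigma\rangle-2\int\big(a\sqrt{\det\sigma}+\omega\phi\big).$$

This function is convex in $\Sigma$, and affine and weak* continuous in $q$. By (3) and the Cauchy–Schwarz inequality,

$$\int\big(a\sqrt{\det\sigma}+\omega\phi\big)\le\int\sqrt{\rho\det\Sigma}\le\Big(|W|\int\det\Sigma\Big)^{1/2}.$$

The maximum over $\mathcal W$ of the first term of $\Lambda$ is $\int s_W(-\operatorname{div}\Sigma)$. So Lemma 2 gives $\max_{q\in\mathcal W}\Lambda(\Sigma,q)\ge0$ for each $\Sigma\in\mathcal C$. By the minimax theorem of Fan (1953), a single $q\in\mathcal W$ satisfies $\Lambda(\Sigma,q)\ge0$ for all $\Sigma\in\mathcal C$.

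The choices $\Sigma=\pm\phi J$ show that $q$ has rotation $\omega$. The choice $\Sigma=\kappa_\epsilon(x-\cdot)\sigma_0$, with a constant symmetric $\sigma_0\ge0$, gives

$$\sigma_0:Dq_\epsilon(x)\ge2a_\epsilon(x)\sqrt{\det\sigma_0}.$$

Hence $q$ is a monotone field, and its operator $\mathcal Q$ has range in $W$. Letting $\epsilon\to0$ and using (4), we find $\det(\nabla\mathcal Q)^s\ge a^2$ a.e. By Lemma 1, $\mu_{\mathcal Q}\ge\rho\,dx$. On the other hand,
$$\mu_{\mathcal Q}(\mathbb R^2)=|W_{\mathcal Q}|\le|W|=\int\rho.$$
Thus $\mu_{\mathcal Q}=\mu$ and $W_{\mathcal Q}=W$.

For general $\mu$, put $\mu_k=\mu*\kappa_{1/k}$ and $\omega_k=\omega*\kappa_{1/k}$. These pairs satisfy (2) by Jensen's inequality. Let $\mathcal Q_k$ be corresponding solutions. Their resolvents $R_k=(I+\mathcal Q_k)^{-1}$ are firmly nonexpansive, and $I-R_k$ has values in $W$. A subsequence therefore converges locally uniformly to the resolvent of a maximal monotone $\mathcal Q$ with range in $W$.

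Limits of points of the graphs of $\mathcal Q_k$ belong to the graph of $\mathcal Q$. It follows that $\mathcal Q_k\to\mathcal Q$ wherever $\mathcal Q$ is single-valued, whence $\omega_{\mathcal Q}=\omega$.

Let $\gamma_k$ be the image of Lebesgue measure on $W$ under $p\mapsto(\mathcal Q_k^{-1}(p),p)$. These measures are tight. Any weak cluster point is supported in the graph of $\mathcal Q$, and its marginals are $\mu$ and Lebesgue measure on $W$. Hence $W_{\mathcal Q}=W$. Since $\mathcal Q^{-1}$ is single-valued a.e., also $\mu_{\mathcal Q}=\mu$. ∎

The uniqueness proof starts with a variant of Aleksandrov's comparison argument (compare McCann, 1995). Here only the difference of the two operators has a potential. We use the comparison for the singular part of $\mu$ and treat the remaining part by convexity.

**LEMMA 4** *Problem (M) has at most one solution.*

*Proof.* Let $\mathcal Q_0,\mathcal Q_1$ be solutions, with inverses $Y_i$ and sets $Z_i$ as in Section 2. Write $\mu=\rho\,dx+\mu^\perp$ with $\mu^\perp$ singular.

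*Step 1: $Y_0=Y_1$ a.e. on $Z_0$.* The rotations agree, so $\mathcal Q_1-\mathcal Q_0=\nabla u$ a.e. for a Lipschitz function $u$. Let $p$ be a point at which both inverses are differentiable, and put
$$x=Y_0(p),\quad y=Y_1(p),\quad d=y-x,\quad z_t=x+td.$$
By monotonicity, $\langle\mathcal Q_i(z_t),d\rangle$ is a single number for all but countably many $t$. Mollification, (F2) and dominated convergence give

$$u(x)-u(y)=\int_0^1\langle\mathcal Q_0(z_t)-p,d\rangle\,dt+\int_0^1\langle p-\mathcal Q_1(z_t),d\rangle\,dt.\tag{9}$$

Both integrands are non-negative, because $p\in\mathcal Q_0(x)\cap\mathcal Q_1(y)$. Thus $u\circ Y_0\ge u\circ Y_1$ a.e. on $W$. But
$$\int_W\arctan u(Y_i(p))\,dp=\int\arctan u\,d\mu\qquad(i=0,1).$$
So both integrals in (9) vanish for almost every $p$.

Take such a point $p\in Z_0$. There are $t\in(0,1)$ and $v\in\mathcal Q_0(z_t)$ with $\langle v-p,d\rangle=0$. The expression $\langle v-p',z_t-x'\rangle$ is non-negative for $x'\in Y_0(p')$ and vanishes at $p'=p$. Differentiating at $p$, with $A=\nabla Y_0(p)$, we get
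$$A^T(v-p)=-td.$$
Since $A^s\ge0$ and $\det A=0$, formula (3) shows that $A$ is symmetric and positive semidefinite. Now $\langle A(v-p),v-p\rangle=0$ implies $A(v-p)=0$. Hence $d=0$.

*Step 2: the average is a solution.* The operator $\mathcal Q_{1/2}=\frac12(\mathcal Q_0+\mathcal Q_1)$ is maximal monotone, has range in $W$ and has rotation $\omega$. By (6), $\det(\nabla\mathcal Q_i)^s=\rho-\omega^2$ for $i=0,1$. The concavity of $\sqrt{\det}$ yields $\det\nabla\mathcal Q_{1/2}\ge\rho$ a.e.

By Step 1, $p\in\mathcal Q_{1/2}(Y_0(p))$ for a.e. $p\in Z_0$. Thus the Jacobian measure of $\mathcal Q_{1/2}$ majorizes $\mu^\perp$ as well as $\rho\,dx$, and so it majorizes $\mu$. Its mass is at most $|W|$. Therefore $\mathcal Q_{1/2}$ solves (M).

*Step 3: conclusion.* Let $E$ be a Borel set of area zero that carries $\mu^\perp$, and let $t\in\{0,\frac12,1\}$. By Lemma 1, $Z_t$ coincides with $\mathcal Q_t(E)$ up to a null set and has area $\mu^\perp(\mathbb R^2)$. By Step 1, $\mathcal Q_t(E)$ contains almost all of $Z_0$. Hence the three sets $Z_t$ coincide up to null sets, and (5) gives

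$$\int|\mathcal Q_t(x)|^2\rho(x)\,dx=\int_{W\setminus Z_0}|p|^2\,dp\qquad(t=0,\tfrac12,1).$$

The parallelogram identity implies $\int|\mathcal Q_0-\mathcal Q_1|^2\rho\,dx=0$. By (5) again, $p\in\mathcal Q_1(Y_0(p))$ for a.e. $p\in W\setminus Z_0$. So $Y_0=Y_1$ a.e. on $W$, and (F3) completes the proof. ∎

Lemmas 1, 3 and 4 together give the classification.

**THEOREM 1** *Let $W\subset\mathbb R^2$ be a convex body. The mapping $\mathcal Q\mapsto(\mu_{\mathcal Q},\omega_{\mathcal Q})$ is a bijection from the set of maximal monotone operators with $\overline{R(\mathcal Q)}=W$ onto the set of pairs $(\mu,\omega)$, with $\mu$ a Borel measure and $\omega\in L^2(\mathbb R^2)$, that satisfy (2).*

In the extreme case $\mu=\omega^2dx$, the operator has no "reserve of monotonicity" in the sense of Kaplan and Tichatschke (2002), even if nonlinear convex gradients are admitted as reserves.

**COROLLARY 1** *Let $W\subset\mathbb R^2$ be a convex body and $\int\omega^2=|W|$. Then exactly one maximal monotone operator $\mathcal Q$ with range in $W$ has rotation $\omega$. If $\mathcal Q=\mathcal T+\partial\varphi$, with $\mathcal T$ maximal monotone and $\varphi$ convex on $\mathbb R^2$, then $\varphi$ is affine.*

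*Proof.* By Lemma 1, any such operator has $W_{\mathcal Q}=W$ and $\mu_{\mathcal Q}=\omega^2dx$. So the first assertion follows from Theorem 1.

For a unit vector $e$ and $r>0$, choose $w_r\in\mathcal T(re)$ and $v_r\in\partial\varphi(re)$. Fix $w_0\in\mathcal T(0)$. Then $\langle v_r,e\rangle\le s_W(e)-\langle w_0,e\rangle$. Thus $\varphi$ grows at most linearly, so it is Lipschitz and $\mathcal T$ has bounded range.

For $w\in\mathcal T(x)$, the inequality $\langle w_r-w,e-x/r\rangle\ge0$ now gives $\liminf_{r\to\infty}\langle w_r,e\rangle\ge\langle w,e\rangle$. The same argument applies to $\partial\varphi$. Hence $W_{\mathcal T}+v\subset W$ for every $v\in R(\partial\varphi)$. Since $\mathcal T$ has rotation $\omega$, Lemma 1 gives $|W_{\mathcal T}|\ge|W|$. So $W_{\mathcal T}+v=W$, which determines $v$. ∎

**REMARK 1** These operators are irreducible (acyclic) in the sense of Asplund. The nonlinear acyclic example of Borwein and Wiersma (2007) corresponds to the unit disc $W$ and $\omega=\pm1_W$.

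## 4. Splitting analysis

We first pass from bounded to continuous mappings. The summation of successive mollifications in part (a) is a device also used by Bourgain and Brezis (2003). It applies here because sums and mollifications preserve monotonicity.

**THEOREM 2** *(a) Let $W\subset\mathbb R^2$ be a convex body and $\int\omega^2<|W|$. Then $\omega$ is the rotation of a continuous monotone mapping $N:\mathbb R^2\to W$.*

*(b) Let $\Omega\subset\mathbb R^2$ be open and convex. The rotation of each monotone field on $\Omega$ belongs to $L^2_{loc}(\Omega)$. Conversely, each $\omega\in L^2_{loc}(\Omega)$ is the rotation of a continuous monotone mapping $N:\Omega\to\mathbb R^2$.*

*Proof.* (a) We may suppose $0\in W$. Put $r_1=\omega$ and $r_{k+1}=r_k-r_k*\kappa_{\epsilon_k}$. Choose the $\epsilon_k$ successively so small that the numbers $\lambda_k=\|r_k\|_{L^2}|W|^{-1/2}$ have sum at most one.

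By Corollary 1 there is a monotone field $q^k$ with rotation $r_k$ and values in $\lambda_kW$; take $q^k=0$ if $r_k=0$. The series
$$N=\sum_kq^k*\kappa_{\epsilon_k}$$
converges uniformly. Its sum is continuous and monotone, has values in $W$, and has rotation $\sum_k(r_k-r_{k+1})=\omega$.

(b) Let $\mathcal Q$ be the operator of a monotone field, and let $B\subset\Omega$ be a closed disc. Choose a disc $W$ that contains $\mathcal Q(B)$ in its interior. The operator $(\mathcal Q^{-1}+\mathcal N_W)^{-1}$ is maximal monotone, has bounded range, and agrees with $\mathcal Q$ a.e. on $B$. Lemma 1 gives the first assertion.

For the converse, exhaust $\Omega$ by non-empty bounded open convex sets $\Omega_k$, $k\ge1$, with $\overline{\Omega_k}\subset\Omega_{k+1}$. Put
$$\omega_0=\omega1_{\Omega_3},\qquad\omega_k=\omega1_{\Omega_{k+3}\setminus\Omega_{k+2}}\quad(k\ge1).$$
By (a), $\omega_k$ is the rotation of a bounded continuous monotone mapping $N_k$ on $\mathbb R^2$. For $k\ge1$ we modify $N_k$ so that it vanishes on $\Omega_k$.

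On $\Omega_{k+2}$ we have $N_k=\nabla\psi$, where $\psi$ is a bounded convex $C^1$ function that may be taken non-positive. Let $d=\operatorname{dist}(\cdot,\Omega_k)$. Choose $b>0$ such that $\widetilde\psi=\psi+bd^2\ge1$ on $\Omega_{k+2}\setminus\Omega_{k+1}$. With $\vartheta(t)=\min\{1,\max\{t,0\}\}$, define

$$\widetilde N_k=\begin{cases}\vartheta(\widetilde\psi)\nabla\widetilde\psi&\text{on }\Omega_{k+2},\\ N_k+b\nabla d^2&\text{outside }\overline{\Omega_{k+1}}.\end{cases}$$

The two formulas agree on the overlap. The first is the gradient of a convex $C^1$ function, because a primitive of $\vartheta$ is convex and non-decreasing. So $\widetilde N_k$ is continuous and monotone, has rotation $\omega_k$, and vanishes on $\Omega_k$. The sum $N=N_0+\sum_{k\ge1}\widetilde N_k$ is locally finite in $\Omega$ and has the required properties. ∎

**REMARK 2** The condition in (a) is sharp. If $\int\omega^2>|W|$, no monotone field with values in $W$ has rotation $\omega$. If equality holds, the unique such field may be discontinuous (Example A.1).

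**THEOREM 3** *Let $\mathcal Q$ be maximal monotone in $\mathbb R^2$, and let $\Omega=\operatorname{int}D(\mathcal Q)$ be non-empty. Then there exist continuous monotone mappings $N,\widehat N:\Omega\to\mathbb R^2$ and convex functions $f,c:\Omega\to\mathbb R$, with $c\in C^1(\Omega)$, such that*

$$\mathcal Q(x)=\partial f(x)-N(x),\qquad\mathcal Q(x)+\nabla c(x)=\widehat N(x)+\partial f(x)\qquad\forall x\in\Omega.\tag{10}$$

*If $R(\mathcal Q)$ is bounded, then $N,\widehat N$ can be chosen bounded and $f,c$ Lipschitz.*

*Proof.* By Theorem 2 there are continuous monotone mappings $N$ and $\widehat N$ with rotations $-\omega_{\mathcal Q}$ and $\omega_{\mathcal Q}$. If $R(\mathcal Q)$ is bounded, Lemma 1 and part (a) allow us to take them bounded.

Let $q$ be the field of $\mathcal Q$. The monotone fields $q+N$ and $\widehat N+N$ are curl-free on the convex set $\Omega$. They are therefore the gradients of convex functions $f$ and $c$, and $c$ is of class $C^1$. The monotone fields $q$ and $\nabla f$ differ by the continuous mapping $N$. By (F2), the first identity in (10) holds at every point of $\Omega$. Adding $\nabla c=\widehat N+N$ gives the second. ∎

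Theorem 3 carries over to operators in Hilbert spaces whose multi-valued part is generated by a planar law. An example is a bounded monotone friction law for the two tangential components of the displacement on a flat contact surface. The law need not have a potential.

**COROLLARY 2** *Let $\beta$ be maximal monotone in $\mathbb R^2$ with bounded range. Let $T$ be a finite measure space, $L:X\to L^2(T;\mathbb R^2)$ a bounded linear operator, and $\mathcal A:X\to X$ continuous and monotone. Put*
$$\mathcal Q(u)=\mathcal A(u)+\{L^*\xi:\ \xi\in L^2(T;\mathbb R^2),\ \xi\in\beta(Lu)\text{ a.e.}\}.$$
*Then there is a Lipschitz convex functional $\Phi$ such that $\mathcal Q$ is the sum of $\partial\Phi$ and a continuous mapping. For each $\chi_0>0$ there is a strongly convex $h\in C^1(X)$ such that, for all $\chi\ge\chi_0$, the operator $\mathcal Q+\chi\nabla h$ is the sum of $\partial\Phi$ and a continuous, strongly monotone mapping.*

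*Proof.* Apply Theorem 3 to $\beta$, and put
$$\Phi(u)=\int_Tf(Lu),\qquad C(u)=\int_Tc(Lu),\qquad h=\tfrac12\|\cdot\|^2+\chi_0^{-1}C.$$
Bounded continuous mappings generate continuous superposition operators in $L^2(T;\mathbb R^2)$. Moreover, $\partial\Phi(u)=\{L^*\xi:\xi\in\partial f(Lu)\text{ a.e.}\}$; see Ekeland and Temam (1976). Hence (10) gives $\mathcal Q=\mathcal A-L^*N(L\,\cdot)+\partial\Phi$ and

$$\mathcal Q+\chi\nabla h=\big[\mathcal A+L^*\widehat N(L\,\cdot)+\chi I+(\chi/\chi_0-1)\nabla C\big]+\partial\Phi.\qquad∎$$

**REMARK 3** If $L$ is compact, as a trace operator is, and $(P)$ is solvable, then this $h$ satisfies Assumption 2 of Kaplan and Tichatschke (2002) with $\mathcal B=0$ and zone $X$. Indeed, its Bregman distance majorizes $\frac12\|u-v\|^2$, the mapping $\nabla h$ is onto, and $C$ and $\nabla C$ carry weakly convergent sequences into convergent ones. For $\chi_k\ge\chi_0$, the operators $\mathcal Q+\chi_k\nabla h$ of their auxiliary problems then have the form (1) with a monotone continuous part.

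For general operators, Theorem 3 does not extend beyond the plane.

**THEOREM 4** *In every real Hilbert space $X$ with $\dim X\ge3$ there is a maximal monotone operator $\mathcal Q$ with $D(\mathcal Q)=X$ and the following properties. Each value of $\mathcal Q$ is a point or a segment. On no neighbourhood of the origin does (1) hold with $\widehat{\mathcal Q}$ continuous and $f$ convex. For $X=\mathbb R^3$, the operator can moreover be chosen to agree a.e. with the sum of a continuous mapping and the gradient of a locally Lipschitz function.*

The proof is given in the Appendix. By the last assertion, the curl of this operator is the curl of a continuous mapping. So the obstruction lies in the convexity of $f$.

## Appendix

**EXAMPLE A.1** On the rectangle $U=(0,1)\times(-1,1)$ let

$$q(x)=(-|x_2|,\ x_1\operatorname{sign}x_2).$$

Thus $q(x)=\pm Jx$ for $\pm x_2>0$. The product $\langle q(x)-q(y),x-y\rangle$ vanishes if $x$ and $y$ lie on the same side of the axis $x_2=0$. It equals $2(x_2y_1-x_1y_2)\ge0$ if $x_2>0>y_2$. So $q$ is a monotone field with values in $W=[-1,0]\times[-1,1]$. If $\mathcal T$ is any maximal monotone extension of it, then $\mathcal Q=(\mathcal T^{-1}+\mathcal N_W)^{-1}$ is one with range in $W$.

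Suppose that (1) holds on $U$ with $\widehat{\mathcal Q}$ continuous and monotone. Off the axis we have $0\le D^2f\le(Dq)^s=0$. Hence $f$ is affine on each half of $U$, and the jump of $\nabla f$ across the axis is constant. But the jump of $q$ is $(0,2x_1)$, a contradiction. So $\nabla c$ cannot be omitted in (10).

Further, $\omega_{\mathcal Q}^2=1$ on $U$ and $|U|=|W|$. Lemma 1 gives $\int\omega_{\mathcal Q}^2=|W|$. By Corollary 1, the discontinuous operator $\mathcal Q$ is the only one with this rotation and with range in $W$.

**EXAMPLE A.2** Denote the points of $\mathbb R^3$ by $(x,y,z)$ and put $\xi=(x,z)$. Choose $\zeta\in C_c^\infty((\frac34,\frac32))$ with $0\le\zeta\le1$ and $\zeta(1)=1$. Define

$$m(\xi)=\sum_{k\in\mathbb Z}\zeta(2^kz)\sin(2^kx),\qquad\theta(y,z)=\max\{-z^2,\min\{y,z^2\}\}.$$

The terms of the sum have disjoint supports. Thus $m$ is smooth for $z\ne0$, and

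$$|m|\le1,\qquad|\nabla m|\le C_1|z|^{-1},\qquad|D^2m|\le C_1z^{-2}.\tag{A.1}$$

With a constant $b>0$, put

$$g=m\theta+\max\{|y|-z^2,0\}+\tfrac b2|\xi|^2,\qquad q=\nabla g-2\theta\nabla m.\tag{A.2}$$

By (A.1), $g$ is locally Lipschitz. The mapping $\theta\nabla m$, extended by zero to the plane $z=0$, is continuous.

**LEMMA A.1** *For sufficiently large $b$, the function $q$ in (A.2) is a monotone field on $\mathbb R^3$. Each value of its operator $\mathcal Q$ is a point or a segment.*

*Proof.* Write $q^y$ and $q^\xi$ for the components of $q$. In the region $|y|<z^2$,

$$q^y=m,\qquad q^\xi=b\xi-y\nabla m.\tag{A.3}$$

The mixed entries of $(Dq)^s$ cancel. Its only non-zero block is $bI-yD^2m$, which is non-negative for large $b$ by (A.1).

In the regions $\pm y>z^2$,

$$q^y=\pm1,\qquad q^\xi=b\xi\mp z^2\nabla m+(\pm m-1)\nabla(z^2).\tag{A.4}$$

By (A.1), the last two terms are Lipschitz functions of $\xi$ on all of $\mathbb R^2$. So $(Dq)^s\ge0$ there too, if $b$ is large.

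On the surfaces $y=\pm z^2$, $z\ne0$, the value (A.4) minus the value (A.3) is
$$(1\mp m)\,\nabla(\pm y-z^2).$$
This is a non-negative multiple of the normal pointing into the region $\pm y>z^2$. The surfaces therefore make non-negative contributions to $(Dq)^s$.

We have shown that $(Dq)^s\ge0$ off the $x$-axis. The inequality extends across the axis, because $q$ is locally bounded and a line in $\mathbb R^3$ can be cut off by functions whose gradients tend to zero in $L^1_{loc}$.

By (F2), $\mathcal Q$ is single-valued off the two surfaces, and its values on them are points or segments for $z\neq0$. On the axis, $\mathcal Q(x,0,0)=\{(bx,t,0):|t|\le1\}$. ∎

**LEMMA A.2** *On no neighbourhood of the origin does this operator have the form (1) with $\widehat{\mathcal Q}$ continuous and $f$ convex.*

*Proof.* Suppose the contrary. On a small cube $[-\ell,\ell]^3$ the mapping $\widehat{\mathcal Q}$ is uniformly continuous, and the subgradients of $f$ are bounded by some $L_0$.

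Fix an integer $j\ge1$ and put $\eta=1/(4j)$. Take $z=2^{-k}<\min\{\ell,1\}$ so small that $\widehat{\mathcal Q}$ varies by at most $\eta$ between points of the cube at distance at most $2z$. Put $F(x,y)=f(x,y,z)$. By (A.3), $F$ is continuously differentiable for $|y|<z^2$, with

$$\partial_yF(x,y)=\sin(x/z)-\widehat{\mathcal Q}^y(x,y,z).$$

Let $x$ and $x'=x+z/j$ lie in an interval $I_i=[2\pi iz-z,\,2\pi iz+z]\subset[-\ell,\ell]$, where $i\in\mathbb Z$. On this interval $\cos(\cdot/z)\ge\frac12$, so $\sin(x'/z)-\sin(x/z)\ge2\eta$. Consequently

$$\partial_yF(x',y)\ge\partial_yF(x,0)+\eta\qquad(|y|<z^2).$$

Integration over $-z^2<y<0$ gives
$$F(x',-z^2)\le F(x',0)-z^2\partial_yF(x,0)-\eta z^2.$$
Convexity gives
$$F(x',-z^2)\ge F(x,0)+(x'-x)\,\partial_xF(x,0)-z^2\partial_yF(x,0).$$
Comparing these inequalities and using convexity once more, we find

$$\eta z^2\le F(x',0)-F(x,0)-(x'-x)\,\partial_xF(x,0)\le(x'-x)\big(\partial_xF(x',0)-\partial_xF(x,0)\big).$$

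So the non-decreasing function $\partial_xF(\cdot,0)$ rises by at least $z/4$ on each such step. It rises by at least $jz/2$ on each $I_i$, which consists of $2j$ steps. There are at least $\ell/(\pi z)-2$ of these disjoint intervals. Hence

$$2L_0\ge\Big(\frac{\ell}{\pi z}-2\Big)\frac{jz}{2}.$$

Letting $k\to\infty$ yields $2L_0\ge j\ell/(2\pi)$. This is false for large $j$. ∎

*Proof of Theorem 4.* For $X=\mathbb R^3$, combine (A.2) with Lemmas A.1 and A.2. In general write $X=\mathbb R^3\oplus X_1$ and take the maximal monotone operator $(w,w_1)\mapsto\mathcal Q(w)\times\{0\}$. Suppose it had a splitting (1) near the origin. Restrict $f$ and $\widehat{\mathcal Q}$ to $\mathbb R^3$, and project $\widehat{\mathcal Q}$ onto $\mathbb R^3$. This gives a splitting of the field $q$ a.e. near the origin. By (F2) it is a splitting of $\mathcal Q$, contrary to Lemma A.2. ∎
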